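\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\DDD}{\textsc{D$^3$sync}}
\newcommand{\FS}{\textsc{Fsync}}
\newcommand{\Prob}[1]{\text{Pr}\{#1\}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Discrete Desynchronization on Arbitrary Graphs: Dithering Can Take Exponential Time, Rounding Down Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete Dithered Desynchronization (\DDD) splits a frame of $L$ slots evenly among $N$ nodes that all hear one another. This paper studies the same update on an arbitrary connected conflict graph, with common slot boundaries and ideal pulse detection. The initial firing order then fixes the largest number of slots that can be guaranteed to every node. We prove that \DDD{} reaches this optimum almost surely, but can need $e^{\Omega(N)}$ rounds, even on graphs of bounded degree.

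We then replace the dither by rounding down. For a fixed inertia parameter, the resulting deterministic algorithm attains the exact optimum on every graph, from every collision-free start, in $\mathcal{O}(N^2\log L)$ rounds. If the inertia is at least $1/2$, the same bound holds when the nodes know nothing but the arrival times of pulses.
\end{abstract}
\begin{IEEEkeywords}
Pulse coupled oscillators, desynchronization, multi-hop networks, quantization.
\end{IEEEkeywords}

\section{Introduction}
Desynchronization builds a Time Division Multiple Access (TDMA) schedule without a coordinator. In the \textsc{Desync} algorithm \cite{desync}, each node emits one pulse per frame and moves it toward the midpoint of the pulses heard just before and just after. If the frame consists of slots, the move has to be rounded. Ashkiani and Scaglione \cite{ddd} observed that rounding to the nearest slot can freeze an unfair schedule. They proved that dithered rounding, which defines \DDD, reaches a fair one in $\mathcal{O}(N^4(L-N)^2)$ expected updates. Their analysis assumes a single collision domain, and exact knowledge of the current counters of the two adjacent nodes.

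Decentralized scheduling is most needed in multi-hop networks, where the first assumption fails. Degesys and Nagpal \cite{multihop} described equilibria of \textsc{Desync} on several classes of graphs and examined convergence by simulation. M\"uhlberger \cite{pitfalls} reported that stale information can destabilize multi-hop desynchronization. Ferrari \emph{et al.} \cite{ferrari} analyzed a real-valued scheduler under conditions on how the maximal cliques overlap. The randomized algorithms of \cite{motskin,beeps} are of a different kind: nodes redraw their positions, and obtain a fraction of the frame inversely proportional to the largest nearby degree. To our knowledge, no convergence theorem was available for a slotted midpoint rule on general graphs.

This paper provides one, and shows that the choice of quantizer decides between polynomial and exponential time. Midpoint rules preserve the firing order of neighbors, so the target is the largest share $\fl{\lambda^*}$ that this order allows for all nodes at once. For a fixed inertia $\alpha\in(0,1)$ the results are as follows. The first three are in the exact-information model of \cite{ddd}.
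\begin{enumerate}
\item Every independent dither that lets a node respond to a one-slot imbalance in both directions needs $e^{\Omega(N)}$ rounds on some graphs of bounded degree (Theorem~\ref{thm:two}).
\item The loss can be large. On some graphs \DDD{} holds a node at a single slot for $e^{\Omega(N^{1/5})}$ rounds, although $\lambda^*=\Theta(N^{1/5})$ (Theorem~\ref{thm:starve}).
\item Always rounding down gives every node at least $\fl{\lambda^*}$ slots within $\mathcal{O}(N^2\log L)$ rounds, on every graph (Theorem~\ref{thm:main}). The nodes need no identifiers, no randomness and no knowledge of the graph.
\item For $\alpha\ge1/2$, the same guarantee holds when only pulse arrival times are used (Theorem~\ref{thm:pulse}). This removes both of the above assumptions of \cite{ddd}.
\end{enumerate}

Without rounding, the update is a damped form of Osborne's iteration for balancing a matrix in the maximum norm. Schulman and Sinclair \cite{ss} give a convergence proof for that iteration and a polynomial bound for a variant with two one-sided phases. Those results concern real values, and Theorems~\ref{thm:two} and \ref{thm:starve} show that unbiased rounding does not inherit such bounds. Rounding down was used for quantized averaging in \cite{nedic}, and one-directional token passing was shown to balance a ring in \cite{gehrke}. Our Lemmas~\ref{lem:walk} and \ref{lem:coarse} adapt the modulus-of-continuity argument of Amir, Nazarov and Peres \cite{anp}. They leave an error of order $N$ slots. The main new step is to remove this error, by showing that a gap that is too small cannot circulate in the graph for long.

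Section~\ref{sec:model} sets up the model. Section~\ref{sec:dither} treats dithered updates, Section~\ref{sec:time} bounds the convergence time under rounding down, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Discrete Desynchronization on a Graph}\label{sec:model}
Let $\mathcal{G}$ be a connected graph with $N\ge2$ nodes. Adjacent nodes may not use the same slot, and they hear each other's firings without error or delay. Time is measured in slots, whose boundaries are common to all nodes. Node $v$ fires at an integer offset $x_v$ in a frame of $L$ slots. Initially $x_v\in\{0,\dots,L-1\}$ and adjacent nodes have different offsets. Later offsets are not reduced modulo $L$.

Each edge gives two arcs. Put $w_{uv}=0$ if initially $x_u<x_v$, and $w_{uv}=L$ otherwise. The \emph{gap} of the arc $u\to v$ is
\begin{equation}
q_{uv}=x_v-x_u+w_{uv},
\end{equation}
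so $q_{uv}+q_{vu}=L$ and all gaps start positive. Let
\[
a_v=\min_u q_{uv},\qquad b_v=\min_u q_{vu},
\]
where $u$ ranges over the neighbors of $v$. These are the distances from the firing of $v$ to the previous and to the next firing that it hears. The \emph{share} of $v$ is the $b_v$ slots that begin with its firing. The smallest share thus equals the smallest gap.

Fix $\alpha\in(0,1)$ and let $\rho=(1-\alpha)/2$. An update of $v$ is
\begin{equation}\label{eq:update}
x_v\leftarrow x_v+\fl{\rho(b_v-a_v)+\xi},
\end{equation}
where the dither $\xi\in[0,1)$ is drawn independently at each update from a fixed law. In a \emph{round}, every node updates once, in the order of the initial offsets. Ties are broken in a fixed way; they involve only non-adjacent nodes, whose updates commute.

A uniform $\xi$ gives \DDD, which on a complete graph is the algorithm of \cite{ddd}. The choice $\xi=1/2$ rounds to the nearest slot. We call the choice $\xi=0$ \emph{floor desynchronization} (\FS).

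A \emph{walk} is a sequence of consecutive arcs, and a \emph{path} is a walk with no repeated node. The total gap of a walk $\gamma$ from $u$ to $v$ is
\begin{equation}\label{eq:W}
W(\gamma)=x_v-x_u+w(\gamma),
\end{equation}
where $w(\gamma)$ is the sum of $w$ over its arcs. It changes only when an end of $\gamma$ moves, and never if $\gamma$ is closed. Hence the minimum cycle mean
\begin{equation}
\lambda^*=\min_C\, w(C)/|C|
\end{equation}
is an invariant. Here $C$ ranges over directed cycles, including those with two arcs. A closed walk with $k$ arcs has $w=\nu L$ with $1\le\nu\le k-1$. Therefore $L/N\le\lambda^*\le L/2$, and $\lambda^*=L/N$ on a complete graph.

\begin{lemma}\label{lem:basic}
After an update of $v$, the new values of $a_v$ and $b_v$ lie between the two old values. The smallest gap never decreases, and it never exceeds $\fl{\lambda^*}$.
\end{lemma}
\begin{proof}
Let $d=b_v-a_v$. The step in \eqref{eq:update} is $\fl{\rho d}$ or $\ce{\rho d}$, so it lies between $0$ and $d$. It is added to $a_v$ and subtracted from $b_v$. The upper bound follows by averaging the gaps on a cycle of mean $\lambda^*$.
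\end{proof}

\begin{definition}
\emph{Optimal state}: a state in which every share is at least $\fl{\lambda^*}$.
\end{definition}

The set of optimal states is absorbing, and no schedule with the same firing order has a larger smallest share. The same cycle ratio governs scheduling by edge reversal \cite{barbosa}. Optimizing it over all orders is the NP-hard circular coloring problem \cite{gtz}, which we do not attempt. Corollary~\ref{cor:random} quantifies what a random order provides.

As in \cite{ddd}, rule \eqref{eq:update} uses the current offsets of the neighbors, although a node only hears their past firings. The following version needs nothing beyond what is heard.

\begin{definition}\label{def:pulse}
\emph{Pulse-only \FS}: node $v$ first fires at times $x_v$ and $x_v+L$. From the second firing on, suppose that it fires at time $t$, that the last pulse it heard came at $t-a$, and that the next one comes at $t+b$. It then fires again at $t+L+\fl{\rho(b-a)}$.
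\end{definition}

\section{Analysis of the Dithered Updates}\label{sec:dither}
Let $p_+=\Prob{\xi\ge1-\rho}$ and $p_-=\Prob{\xi<\rho}$. These are the probabilities that a node moves when $b_v-a_v=1$ and when $b_v-a_v=-1$. For \DDD{} both equal $\rho$. On a complete graph such a move only exchanges two consecutive gaps. On other graphs it can turn one short gap into many.

\begin{theorem}\label{thm:two}
Fix $\alpha$ and the law of $\xi$.
\begin{enumerate}
\item If $p_+=p_-=0$, some non-optimal state is a fixed point.
\item If $p_+,p_->0$, there are constants $D$ and $c>0$ with the following property. For infinitely many $N$ and every even $L\ge4$, there is a $D$-regular graph on $N$ nodes and an initial state from which, with probability at least $1-e^{-cN}$, no optimal state is reached in $e^{cN}$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is the example of \cite{ddd}: a complete graph with consecutive gaps $1,2,3,2$.

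For the second, let $p=\min(p_+,p_-)$. We use the following standard fact about expanders \cite{hlw}. There are $D$ and $\epsilon>0$ such that, for infinitely many $N$, some connected $D$-regular bipartite graph on $N$ nodes has this property: with $m=\ce{\epsilon N}\le N/4$, any $m$ nodes on one side have at least $2m/p$ neighbors.

Let $L=2\ell$. Put $x_v=y_v$ on one side and $x_v=\ell+y_v$ on the other, with $y_v\in\{0,1\}$ and each value taken at least $m$ times on each side. Then $q_{uv}=\ell+y_v-y_u$ on every arc, so $\lambda^*=\ell$. The state is non-optimal as long as both values of $y$ occur. Moreover,
\[
b_v-a_v=\min_u y_u+\max_u y_u-2y_v,
\]
with $u$ ranging over the neighbors of $v$. Since $2\rho<1$, updates keep $y_v$ in $\{0,1\}$. If $v$ has a neighbor with value $0$ and $\xi<\rho$, its new value is $0$. If it has a neighbor with value $1$ and $\xi\ge1-\rho$, its new value is $1$.

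The two sides update alternately. Suppose that one side has at least $m$ zeros. Then at least $2m/p$ nodes on the other side take the value $0$ with probability at least $p$ each, independently. By the Chernoff bound, fewer than $m$ do so with probability at most $e^{-m/4}$. The same holds for ones. Both values therefore survive $T$ rounds with probability at least $1-4Te^{-\epsilon N/4}$, and $c=\epsilon/16$ works for large $N$.
\end{proof}

Thus a rule of the form \eqref{eq:update} can converge in polynomial time on all graphs only if exactly one of $p_+,p_-$ is zero. The example above loses just one slot, so one might still hope that \DDD{} quickly gets close to the optimum. It does not.

\begin{theorem}\label{thm:starve}
Fix $\alpha$ and let $c=\rho^2/4$. For all integers $\ell\ge2$ and $M\ge M_0(\alpha)$, there is a graph with $N\le4\ell(M+1)^4$ nodes and an initial state with $L\le20\ell^2$ and $\lambda^*=\ell$ such that the following holds. Under \DDD, with probability at least $1-\ell e^{-cM}$, a fixed node has a share of one slot throughout the first $\fl{e^{cM}}$ rounds.
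\end{theorem}
\begin{proof}
See Appendix~\ref{app:starve}.
\end{proof}

For $\ell=M$ the graph has $N=\Theta(M^5)$ nodes, which gives the form stated in the introduction.

\section{Analysis of the Convergence Time for \FS}\label{sec:time}
In this section $\xi=0$, unless \DDD{} is named. The analysis has a coarse stage and an exact stage. We state both for a general target, which will also give a bound for random starts.

\begin{definition}
A real $\lambda\in(0,\lambda^*]$ and an integer $n\ge2$ form an \emph{admissible pair} if, at all times, every path with at least $n$ arcs has mean gap at least $\lambda$.
\end{definition}

The pair $(\lambda^*,N)$ is always admissible, since no path has $N$ arcs. Write $\delta^2\omega(k)=\omega(k+1)-2\omega(k)+\omega(k-1)$ and $z^+=\max(z,0)$. We call a function $\omega$ with $\omega(0)=0$ a \emph{minorant} if every walk with $k$ arcs has $W\ge\omega(k)$, for every $k$.

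\begin{lemma}\label{lem:walk}
Let $\omega$ be a minorant, and let $\gamma$ be a walk with $k$ arcs and distinct ends. After an update of either end,
\[
W(\gamma)\ge\fl{\omega(k)+\rho\,\delta^2\omega(k)}.
\]
\end{lemma}
\begin{proof}
Let $W$ be the total before the update. If the last node $v$ updates, the new total is the floor of
\[
(1-2\rho)W+\rho(W+b_v)+\rho(W-a_v).
\]
Appending the shortest arc out of $v$ shows that $W+b_v\ge\omega(k+1)$. The last arc of $\gamma$ has gap at least $a_v$, so deleting it shows that $W-a_v\ge\omega(k-1)$. If the first node $u$ updates, the new total is at least $W+\rho(a_u-b_u)$, and the same argument applies at that end.
\end{proof}

\begin{lemma}\label{lem:coarse}
If $(\lambda,n)$ is admissible, then after $t$ rounds every gap is at least $\lambda-n/\rho-2\lambda e^{-2\rho t/n^2}$.
\end{lemma}
\begin{proof}
Define
\begin{equation}\label{eq:omega}
\omega_A(k)=k\lambda-A\phi(k),\quad \phi(k)=1-\big((1-k/n)^+\big)^2 .
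\end{equation}
For $A\ge0$, it suffices to check the minorant property on paths with fewer than $n$ arcs. Indeed, a walk splits into a path and cycles, cycles have mean at least $\lambda$, $\phi$ is nondecreasing, and longer paths are covered by admissibility. Since $\phi(k)\ge k/n$ for $k\le n$, the function $\omega_A$ is initially a minorant for $A=n\lambda+n^2/(2\rho)$.

Suppose that $\omega_A$ is a minorant at the start of a round, with $A\ge n^2/(2\rho)$. Put
\begin{equation}\label{eq:A}
A'=A-(2\rho A/n^2-1)\le A .
\end{equation}
For $1\le k<n$ we have $\delta^2\omega_A(k)=2A/n^2$. By Lemma~\ref{lem:walk}, an update at an end of a path with $k$ arcs leaves its total at least $\omega_A(k)+A-A'\ge\omega_{A'}(k)$. Hence $\omega_A$ remains a minorant during the round, and $\omega_{A'}$ is one at its end.

By \eqref{eq:A}, the quantity $A-n^2/(2\rho)$ is multiplied by $1-2\rho/n^2$ in each round. Finally, $\omega_A(1)\ge\lambda-2A/n$.
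\end{proof}

The next lemma removes the remaining $n/\rho$ slots. It is here that the direction of rounding matters. Under \FS{} a gap of minimum size survives only by being passed from node to node, in one of two ways. We show that the nodes it has passed soon become unable to move far. When it returns to one of them, it therefore exposes a cycle of small mean.

\begin{lemma}\label{lem:exact}
Let $(\lambda,n)$ be admissible, and let $g$ be an integer with $g+1\le\lambda$. If every gap is at least $g$, then $\mathcal{O}(n+\log L)$ rounds later every gap is at least $g+1$. The implied constant is absolute.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$, every connected graph and every collision-free initial state, \FS{} reaches an optimal state within
\begin{equation}\label{eq:main}
\mathcal{O}\Big(\min\Big\{\frac{N^2\log L}{1-\alpha},\ \lambda^*(N+\log L)\Big\}\Big)
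\end{equation}
rounds. More generally, if $(\lambda,n)$ is admissible, every share is at least $\fl{\lambda}$ after $\mathcal{O}(n^2\log L/(1-\alpha))$ rounds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coarse}, after $\ce{n^2\ln L/(2\rho)}$ rounds every gap is at least $\lambda-n/\rho-1$. At most $n/\rho+1$ applications of Lemma~\ref{lem:exact} raise the smallest gap to $\fl{\lambda}$. This proves the general statement, and the pair $(\lambda^*,N)$ gives the first bound in \eqref{eq:main}. For the second, apply Lemma~\ref{lem:exact} for $g=1,\dots,\fl{\lambda^*}-1$.
\end{proof}

\begin{corollary}
On every connected graph, \DDD{} reaches an optimal state almost surely.
\end{corollary}
\begin{proof}
Only finitely many values of $b_v-a_v$ occur, so a dithered update equals the \FS{} update with probability bounded away from zero. The proof of Theorem~\ref{thm:main} applies from any state with positive gaps. Hence each block of rounds of length \eqref{eq:main} ends in an optimal state with probability bounded away from zero.
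\end{proof}

\begin{corollary}
On a complete graph, \FS{} makes every share equal to $\fl{L/N}$ or $\ce{L/N}$, which is a TDM state of \cite{ddd}, within $\mathcal{O}(N^3\log L/(1-\alpha))$ updates.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the lower bound on the shares. Its proof uses only the arcs over which $a_v$ and $b_v$ are minimized, so it also applies to a directed ring. Take the ring of arcs that run from each node to the one firing just before it. Its gaps at $v$ are $L-b_v$ (incoming) and $L-a_v$ (outgoing), so it produces the same updates. Its mean is $L-L/N$. Within the same time, therefore, $L-b_v\ge L-\ce{L/N}$ for all $v$.
\end{proof}

\begin{corollary}\label{cor:random}
Let $\mathcal{G}$ have maximum degree $D$, let $L\ge2D$, and put $H=\ce{11D+2\log_2N}$. Suppose that the nodes choose their initial slots one after another, each uniformly among the slots not taken by a neighbor. With probability at least $1-1/N$, we have $\lambda^*\ge L/H$, and \FS{} gives every node at least $\fl{L/(2H)}$ slots within $\mathcal{O}(H^2\log L/(1-\alpha))$ rounds.
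\end{corollary}
\begin{proof}
A walk with total gap below $L$ is a path. A given path with $H$ arcs has total below $L$ for at most $L^{H+1}/H!$ choices of slots, each of probability at most $(2/L)^{H+1}$. There are at most $ND^H$ such paths, and $2N(2eD/H)^H\le1/N$. So with the stated probability, every walk with $H$ arcs initially has total at least $L$.

Repeating a cycle $H$ times then gives $\lambda^*\ge L/H$. Let $\mu=\fl{L/H}$; we may assume that $\mu\ge1$. The function $\mu(k-H)^+$ is initially a minorant. It is convex and integer-valued, so by Lemma~\ref{lem:walk} it remains one. Thus $(\mu/2,2H)$ is admissible, and Theorem~\ref{thm:main} applies.
\end{proof}

Finally, exact information is not needed.

\begin{theorem}\label{thm:pulse}
Let $\alpha\in[1/2,1)$, and run pulse-only \FS{} on any connected graph from any collision-free initial state. Then adjacent nodes fire in strict alternation. After a number of firings per node bounded by \eqref{eq:main}, any two firings of adjacent nodes are at least $\fl{\lambda^*}$ slots apart.
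\end{theorem}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Slotted desynchronization works on every conflict graph, but the quantizer has to be chosen differently from the one that suffices on a complete graph. Unbiased dithering lets short gaps reproduce and can sustain them for exponential time. Rounding down removes them in polynomial time, and for $\alpha\ge1/2$ it does so from pulse times alone.

The guarantee concerns the smallest share for the initial firing order, and it assumes ideal detection. Our lower bounds use specially built graphs. We leave open whether dithering is also slow on geometric networks, and how \FS{} behaves when pulses are missed.

\appendices
\section{Proof of Theorem \ref{thm:starve}}\label{app:starve}
We build a block that presents a gap $g-1$ to its first node and a gap $g$ to its last node for exponentially long. Blocks with $g=2,3,\dots$ can then be chained without moving the nodes between them.

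\emph{The graph.} For $g\ge2$, the block $U_g$ has a root, a sink, and $M+1$ complete $M$-ary trees of height three. The tops of the trees are the children of the root. The sink is adjacent to all leaves, and we regard it as the only child of each leaf. The root is at level $0$, the trees occupy levels $1$ to $4$, and the sink is at level $5$.

If the root has offset $z$, write the offset of a node $v$ at level $i$ as $z+ig-1+y_v$. Initially $y=1$ at the root, at the sink and on one \emph{spare} tree, and $y=0$ on the other $M$ trees.

Let $K=2\ell-2$. Chain $U_2,\dots,U_K$ from offset $0$, identifying each sink with the next root. Put
\[
L=10\sum_{g=2}^K g=10(K-1)\ell,
\]
so that the last sink is at $L/2$. Add the mirror image of the chain under $x\mapsto L-x$, sharing the nodes at $0$ and $L/2$. There are fewer than $4\ell$ blocks, and $N\le4\ell(M+1)^4$.

The graph consists of $10(K-1)$ cyclically ordered layers. Spacing them $\ell$ slots apart respects the firing order, so $\lambda^*\ge\ell$. A cycle through one node of each layer has mean $\ell$, so $\lambda^*=\ell$.

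\emph{A process with fixed junctions.} Suppose for now that all roots and sinks are held fixed. Uniform dithering commutes in law with reflection, so mirrored blocks obey the same rule in their own coordinates. While all $y\in\{0,1\}$, a tree node $v$ with parent $u$ has $a_v=g+y_v-y_u$ and $b_v=g+y_*-y_v$, where $y_*$ is the least value among its children. The reverse arcs have gaps above $L/2$ and play no role. The new value of $y_v$ is thus a Bernoulli variable with mean
\[
\alpha y_v+\rho y_u+\rho y_* .
\]
Equivalently, each update carries an independent mark, which is \emph{own}, \emph{parent} or \emph{children} with probabilities $\alpha,\rho,\rho$. The node copies $y_v$, $y_u$ or $y_*$ accordingly.

The spare tree stays at $1$, so the smallest gap between the sink of $U_g$ and its leaves is always $g$. As long as the root of $U_g$ has a child with value $0$, the smallest gap between the root and its children is $g-1$. If this holds in every block, then $a_v=b_v$ at every root and sink, with value $1$ at offset $0$ and value $K$ at offset $L/2$. So \DDD{} coincides with the process with fixed junctions until some root has no child with value $0$. Until then the node at offset $0$ owns one slot.

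\emph{Survival of zeros.} Consider a tree that starts at $0$. Number the updates of its top $1,2,\dots$, with index $0$ for the initial state. Number the other updates so that update $t$ of a child lies between updates $t$ and $t+1$ of its parent. This is possible because neighbors alternate. In an unmirrored block, index $0$ of every node is its initial state. We give it an independent dummy mark, which is harmless because all values in the tree start at $0$.

We define, by induction on height, when a node $v$ \emph{carries} $[t,t']$. It always carries $[t,t]$. A leaf carries $[t,t']$ if its marks at $t+1,\dots,t'$ are all \emph{own}. Any other node carries $[t,t']$ if there are $t=t_0<\dots<t_k=t'$ such that, for each $i\ge1$:
\begin{itemize}
\item the mark of $v$ at $t_i$ is \emph{children}; and
\item some child has the mark \emph{parent} at $t_{i-1}$ and carries $[t_{i-1},t_i-1]$.
\end{itemize}
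By induction, if $v$ carries $[t,t']$ and has value $0$ at index $t$, then it has value $0$ at index $t'$. Let $P_h(j)$ be the probability that a node of height $h$ carries $[t,t+j]$. Then $P_0(j)=\alpha^j$.

Suppose that $P_{h-1}(j)\ge p$ for $0\le j<\tau$. We claim that for all $j\ge1$,
\begin{equation}\label{eq:boot}
P_h(j)\ge\rho-j\big[(1-\rho)^\tau+\tau e^{-\rho pM}\big].
\end{equation}
Indeed, $v$ carries $[t,t+j]$ if three things happen. First, its mark at $t+j$ is \emph{children}. Second, any $\tau$ consecutive indices in $(t,t+j]$ include such a mark. Third, a suitable child exists for each of the at most $j\tau$ pairs of indices in $[t,t+j]$ that are at most $\tau$ apart. The $M$ children use independent marks, so a given pair fails with probability at most $(1-\rho p)^M$. A union bound gives \eqref{eq:boot}.

We apply \eqref{eq:boot} three times, for $M$ large in terms of $\alpha$.
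\begin{enumerate}
\item Take $\tau=\ce{\ln M/(2\ln(1/\alpha))}$ and $p=M^{-1/2}$. The bracket is $\mathcal{O}(M^{-2\kappa})$ for some $\kappa=\kappa(\alpha)>0$. Hence $P_1(j)\ge\rho/2$ for $j\le M^\kappa$.
\item Take $\tau=\ce{M^\kappa}$ and $p=\rho/2$. The bracket is $o(1/M)$. Hence $P_2(j)\ge\rho/2$ for $j\le M$.
\item Take $\tau=M$ and $p=\rho/2$. The bracket is at most $(M+1)e^{-2cM}$. Hence $P_3(j)\ge\rho/2$ for $j\le e^{cM}$.
\end{enumerate}
The $M$ trees of a block are independent. For each $j\le e^{cM}$, all their tops have value $1$ at index $j$ with probability at most $e^{-\rho M/2}$. When the root updates, all tops have made the same number of updates. Summing over $j$ and over the blocks, the probability that this ever happens in $\fl{e^{cM}}$ rounds is at most $4\ell e^{cM-\rho M/2}$.

Partway through a round, at least half of the tops share one index. The same argument with $M/2$ trees then shows that every root has a child with value $0$ at every moment, except with probability at most $4\ell(M+1)e^{cM-\rho M/4}$. Since $2c<\rho/4$, this is at most $\ell e^{-cM}$ for large $M$. \qed

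\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
We begin with an estimate that is also used in Appendix~\ref{app:pulse}.

\begin{lemma}\label{lem:damp}
Let $Z_j(m)$, for $0\le j\le J$ and $m\ge0$, be nonnegative integers with $Z_j(0)=0$ and $Z_0(m)\le Lm$. Suppose that for $j,m\ge1$,
\begin{equation}\label{eq:damp}
Z_j(m)\le\tfrac12Z_{j-1}(m)+2\max_{m'<m}Z_j(m').
\end{equation}
Then $Z_j(m)=0$ whenever $m\le2n$ and $j\ge J_0$, where $J_0=\ce{13n+3\log_2L}$.
\end{lemma}
\begin{proof}
Induction gives $Z_j(m)\le L\,6^m(3/4)^j$, because $\frac12\cdot\frac43+\frac26=1$. In the stated range this is less than one.
\end{proof}

Since $\rho<1/2$, every integer $d$ satisfies
\begin{equation}\label{eq:half}
\ce{\rho(1+d)}-1\le\fl{\rho(1+d)}\le d^+/2 .
\end{equation}

Number the rounds from a moment at which all gaps are at least $g$. Call an update \emph{stalled} if $(a,b)=(g,g)$ before it, and \emph{relaying} if $(a,b)=(g+1,g)$. The corresponding steps are $0$ and $-1$. Let $a',b'$ be the values after an update. We need two facts.
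\begin{enumerate}
\item[(i)] If $b'=g$, the update is stalled. Indeed, $b<a$ gives $b'\ge b+1$, while $b\ge a$ gives $b'\ge a+(1-\rho)(b-a)$.
\item[(ii)] If $a'=g<a$, the update is relaying. Indeed, the step is negative, so $b<a$ and $a'\ge b+\fl{(a-b)/2}$.
\end{enumerate}

A \emph{wave} is a sequence of updates $e_0,\dots,e_J$ at nodes $v_0,\dots,v_J$, where $e_{j-1}$ is the last update of $v_{j-1}$ before $e_j$, of one of two kinds:
\begin{itemize}
\item all the updates are stalled, and $v_{j-1}\to v_j$ is an arc with gap $g$ just before $e_j$;
\item all the updates are relaying, and $v_j\to v_{j-1}$ is an arc with gap $g$ just before $e_j$.
\end{itemize}

\emph{There is no wave with $J=J_0+n$.} Suppose that there is one. Let $X_j(m)$ be the total displacement of $v_j$ in its $m$ updates after $e_j$. Neighbors alternate, so at the $m$th of these updates $v_{j-1}$ has made exactly $m$ updates since $e_{j-1}$. Put $Y_j(m)=X_j(m)$ for a relaying wave, and $Y_j(m)=-X_j(m)-m$ for a stalled wave. Let
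\[
d=Y_{j-1}(m)-Y_j(m-1).
\]
Consider the $m$th update of $v_j$ after $e_j$. In a relaying wave, the arc $v_j\to v_{j-1}$ then has gap $g+1+d$. Since $a\ge g$, the step is at most $\fl{\rho(1+d)}$. In a stalled wave, the arc $v_{j-1}\to v_j$ has gap $g+1+d$. Since $b\ge g$, the step is at least $-\ce{\rho(1+d)}$. In both cases \eqref{eq:half} gives
\begin{equation}\label{eq:Y}
Y_j(m)\le Y_j(m-1)+d^+/2 .
\end{equation}
So $Z=Y^+$ satisfies \eqref{eq:damp}. Steps are at most $L$ in absolute value, and Lemma~\ref{lem:damp} yields $Y_j(m)\le0$ for $j\ge J_0$ and $m\le2n$.

Take $J_0\le i<j\le J$ and put $k=j-i$. Consecutive updates of a wave are less than a round apart. Just before $e_j$, node $v_i$ has therefore made $m\le k-1$ updates since $e_i$. Consider, at that moment, the walk formed by the $k$ arcs of the wave between $v_i$ and $v_j$. We add the $k$ defining gap equations and use \eqref{eq:W}. In the stalled case,
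\[
W=kg-X_i(m)\le kg+m .
\]
In the relaying case each of the $k-1$ intermediate updates contributes one more slot, so
\[
W=kg+(k-1)+X_i(m)\le kg+k-1 .
\]
Either way the mean gap is below $g+1\le\lambda$. If two of the nodes $v_{J_0},\dots,v_J$ coincide, this gives a closed walk with mean below $\lambda^*$. Otherwise they form a path with $n$ arcs and mean below $\lambda$, against admissibility. So no such wave exists.

\emph{Gaps equal to $g$ disappear.} Suppose that an update starts with $a=g$, and take an incoming arc with gap $g$. The last update of its tail ended with $b'=g$. By (i) that update was stalled, so it also started with $a=g$. Repeating this traces a stalled wave backward in time, by at most one round per step. Hence no update starts with $a=g$ from round $J+2$ on.

Now suppose that an update in round $2J+3$ starts with $b=g$, and take an outgoing arc with gap $g$. The last update of its head ended with $a'=g$. By (ii) and the previous paragraph that update was relaying, so it started with $b=g$. Repeating this gives a relaying wave $e_0,\dots,e_J$ that begins no earlier than round $J+2$, which is impossible.

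Every update in round $2J+3$ thus starts with $a,b\ge g+1$. By Lemma~\ref{lem:basic}, all gaps are at least $g+1$ at the end of that round. \qed

\section{Proof of Theorem \ref{thm:pulse}}\label{app:pulse}
Here $\rho\le1/4$. An \emph{event} $e=(v,r)$ is the firing of $v$ in round $r\ge0$. Let $t(e)$ be its time, and let $\sigma e=(v,r+1)$. For each arc $u\to v$ of $\mathcal{G}$, draw an arc from $(u,r)$ to $(v,r+w_{uv}/L)$. The gap of an arc $e\to f$ is $q(e,f)=t(f)-t(e)$. Let $a_e$ and $b_e$ be the smallest gaps into and out of $e$. Set $t(v,0)=x_v$ and
\[
t(\sigma e)=t(e)+L+s(e),
\]
where $s(e)=0$ in round $0$ and $s(e)=\fl{\rho(b_e-a_e)}$ afterward.

Order the events by round, and within a round by initial offset. Each $t(\sigma e)$ depends only on earlier events, so the recursion is well defined. If all gaps are positive, adjacent nodes alternate and this is the process of Definition~\ref{def:pulse}. We have
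\begin{equation}\label{eq:shift}
q(\sigma e,\sigma f)=q(e,f)+s(f)-s(e).
\end{equation}

\emph{Step 1: gaps are positive.} Suppose that $q(e,f)=g+d$ with $d\ge0$, and that $a_e,b_f\ge g$. Since $b_e,a_f\le g+d$,
\begin{equation}\label{eq:steps}
s(e)\le\fl{\rho d},\qquad s(f)\ge-\ce{\rho d}.
\end{equation}
By \eqref{eq:shift}, $q(\sigma e,\sigma f)\ge g$, with strict inequality if $d\ge2$. All the arcs used here have heads earlier than $\sigma f$. Induction on the head, with $g=1$, shows that every gap is positive.

Also $b_e<t(\sigma e)-t(e)\le L+\rho b_e$. So every firing interval, and hence every gap, is below $4L/3$, and $|s(e)|\le L$.

In the remaining steps we assume that all arcs starting in some round $r_0$ or later have gap at least $g$, where $g+1\le\lambda^*$. We work with events after round $r_0$.

\emph{Step 2: long walks have larger gaps.} Let $E(\gamma)=W(\gamma)-g|\gamma|\ge0$ for a walk $\gamma$ of events, where $W$ is its total gap. Let $\gamma$ end at $f$, and let $\gamma'$ be $\gamma$ without its first arc. If that arc has gap $g+d$, the first event of $\gamma'$ has step at least $-d$, by \eqref{eq:steps}. Hence $E(\sigma\gamma')\le E(\gamma)+s(f)$. Iterating this $\nu\le|\gamma|$ times gives
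\begin{equation}\label{eq:flux}
t(\sigma^\nu f)-t(f)\ge\nu L-E(\gamma).
\end{equation}

Call a walk of events a \emph{loop} if it starts and ends at the same node of $\mathcal{G}$. A loop with $k$ arcs runs from some $f$ to $\sigma^\nu f$, where $\nu<k$ and $\nu L\ge k\lambda^*$. By \eqref{eq:flux}, the loop together with any $k$ arcs that precede it in a walk has $E\ge k(\lambda^*-g)$.

Take a walk with $4N$ arcs. In its second half, repeatedly jump to the last visit of the current node and then follow one arc. This splits that half into at most $N-1$ single arcs and disjoint loops, of total length at least $N$. Extend each loop backward by its own length. Among the resulting intervals, choose a minimal subfamily with the same union. It covers each arc at most twice, and its loops have total length at least $N/2$. The whole walk therefore has $E\ge N(\lambda^*-g)/4$.

Cutting longer walks into pieces, we find that every walk with at least $n=4N$ arcs has mean gap at least
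\[
\lambda=g+(\lambda^*-g)/32 .
\]

\emph{Step 3: the coarse stage.} Use $\omega_A$ from \eqref{eq:omega} with these $\lambda$ and $n$. By Step 2, it is a minorant for $A=n(\lambda-g)+n^2/(2\rho)$. For a walk $\gamma$ from $e$ to $f$ with $k$ arcs and total $W$, the total of $\sigma\gamma$ is at least the floor of
\begin{align*}
(1-4\rho)W&+\rho(W+b_f)+\rho(W-a_f)\\
&+\rho(W+a_e)+\rho(W-b_e).
\end{align*}
As in Lemma~\ref{lem:walk}, this expression is at least $\omega_A(k)+2\rho\,\delta^2\omega_A(k)$. Use this for $k<n$, and Step 2 for $k\ge n$. If $\omega_A$ bounds all walks that start in round $r$ or later, it follows that $\omega_{A'}$ bounds those that start in round $r+2$ or later, with $A'$ as in \eqref{eq:A}.

After $2\ce{n^2/\rho}$ rounds, all gaps are therefore at least
\[
\lambda-\frac{n}{\rho}-\frac{\lambda-g}{2}=g+\frac{\lambda^*-g}{64}-\frac{4N}{\rho}.
\]
While $\lambda^*-g\ge512N/\rho$, this multiplies $\lambda^*-g$ by at most $127/128$. So we reach $\lambda^*-g<512N/\rho$ within $\mathcal{O}(N^2\log L/\rho)$ rounds.

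\emph{Step 4: the exact stage.} We show that all gaps exceed $g$ from round $r_0+\mathcal{O}(N+\log L)$ on. Call an arc \emph{tight} if its gap is $g$. Define stalled and relaying events by $(a_e,b_e)$, as in Appendix~\ref{app:exact}.

If $\sigma e\to\sigma f$ is tight, then $d\le1$ in Step 1, and both bounds in \eqref{eq:steps} are equalities. This gives:
\begin{enumerate}
\item[(T)] $s(e)=0$, and either $e$ is stalled and $s(f)=0$, or $f$ is relaying and $s(f)=-1$.
\end{enumerate}
Take $J_0$ from Lemma~\ref{lem:damp} with $n=N$, and let $J=J_0+N$. For events $e_0,\dots,e_J$, put $X_j(m)=\sum_{i=1}^m s(\sigma^ie_j)$.

\emph{Stalled events.} Let $\sigma f$ be stalled. By (T), its tight outgoing arc gives $s(f)=0$. Its tight incoming arc $\sigma e\to\sigma f$ then shows that $e$ is stalled, at most two rounds earlier. So a stalled event after round $r_0+2J+4$ ends a sequence $e_0,\dots,e_J$ of stalled events in which each arc $\sigma e_{j-1}\to e_j$ is tight.

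Put $Y_j(m)=-X_j(m)-\ce{m/2}$, $Z=Y^+$ and $d=Y_{j-1}(m)-Y_j(m-1)$. The arc $\sigma^{m+1}e_{j-1}\to\sigma^me_j$ has gap $g+1+d$ for odd $m$, and $g+d$ for even $m$. For odd $m$ we obtain \eqref{eq:Y} as before, and hence \eqref{eq:damp}. For even $m$ we obtain $Y_j(m)\le Y_j(m-1)+\ce{\rho d}$, and there are three cases.
\begin{itemize}
\item One of $Y_j(m-1),Y_j(m-2)$ is positive. Then the maximum in \eqref{eq:damp} is at least $1$, and $\ce{\rho d}\le1+d^+/2$ gives \eqref{eq:damp}.
\item $Y_j(m-1)\le-1$. By \eqref{eq:half},
\[
Y_j(m)\le Y_j(m-1)+1+\tfrac12(d-1)^+\le\tfrac12Z_{j-1}(m).
\]
\item $Y_j(m-1)=0\ge Y_j(m-2)$. Then $s(\sigma^{m-1}e_j)<0$, so by (T) the event $\sigma^me_j$ has $b\ge g+1$. Hence $Y_j(m)\le\ce{\rho(d-1)}\le\frac12Z_{j-1}(m)$.
\end{itemize}
Lemma~\ref{lem:damp} now gives $-X_j(m)\le\ce{m/2}$ for $j\ge J_0$ and $m\le2N$.

Two events $e_i$ and $e_{i+k}$, with $i\ge J_0$ and $1\le k\le N$, belong to the same node. The tight arcs between them project to a closed walk of $\mathcal{G}$ with weight $\nu L$, where $1\le\nu\le k-1$. Counting rounds gives $e_{i+k}=\sigma^{k+\nu}e_i$. Since $t(e_j)=t(e_{j-1})+L+g$,
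\[
\nu L=kg-X_i(k+\nu-1)\le kg+k-1 .
\]
This contradicts $\lambda^*\ge g+1$. So there are no stalled events after round $r_0+2J+4$.

\emph{Relaying events.} Once stalled events are gone, (T) says that every tight arc $\sigma e\to\sigma f$ has $f$ relaying. This $f$ is at most one round earlier than $\sigma e$, and it has a tight outgoing arc of its own. So a tight arc after round $r_0+3J+8$ yields relaying events $e_0,\dots,e_J$ in which each arc $e_j\to\sigma e_{j-1}$ is tight.

The arc $\sigma^me_j\to\sigma^{m+1}e_{j-1}$ has gap $g+1+X_{j-1}(m)-X_j(m-1)$. Hence \eqref{eq:Y} holds with $Y=X$, and $X_j(m)\le0$ for $j\ge J_0$ and $m\le2N$. Choose $i$, $k$ and $\nu$ as above. This time $e_{i+k}=\sigma^{k-\nu}e_i$ and $t(e_j)=t(e_{j-1})+L-1-g$. Therefore
\[
\nu L=k(g+1)-1+X_i(k-\nu-1)<k(g+1),
\]
which is again a contradiction. So no arc is tight after round $r_0+3J+8$.

Step 3, followed by $\mathcal{O}(N/\rho)$ applications of Step 4, gives the first bound in \eqref{eq:main}. Applying Step 4 for $g=1,\dots,\fl{\lambda^*}-1$ gives the second. \qed

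\end{document}
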